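\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,enumitem}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theo]{Remark}
\newtheorem{const}[theo]{Construction}
\newcommand{\X}{\mathcal X}
\newcommand{\I}{\mathcal I}
\newcommand{\eps}{\varepsilon}

\title{Minimax learning rates under margin conditions\\ when the data density is smooth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine minimax rates for noiseless binary classification under a geometric margin condition when the density of the inputs is $\beta$-H\"older. An arbitrary decision region in dimension $d$ is learned at the optimal rate $n^{-\kappa/(\kappa+d)}$, where $\kappa=\gamma$ for margin exponents $\gamma\le1$, but $\kappa=\max\{\beta,\gamma\}$ for $\gamma>1$. A smooth density and a very weak margin thus give rates close to $n^{-1}$ with no regularity of the decision boundary. For boundaries of smoothness $\alpha\ge1$, we find the optimal exponent for all $\alpha$ and $\beta$ when $1<\gamma\le3$, and for all $\gamma>1$ when $\beta$ is large. For $1<\gamma\le 3$ we also find the optimal rate when the input distribution is known, which identifies when unlabeled data save a power of $n$. Under a two-sided margin condition, the optimal rate passes $n^{-1}$ and approaches $n^{-\gamma/2}$ as $\beta$ grows.
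\end{abstract}

\section{Introduction}

Which features of a classification problem decide how fast it can be learned? Under a geometric margin condition, the usual answer names two: the regularity of the decision boundary and the margin exponent $\gamma$. Garc\'ia and Petersen \cite{GP} give lower bounds of this form, which approach $n^{-1}$ only as $\gamma\to\infty$. They note that further properties of the data distribution could allow faster learning.

The densities in their proof are discontinuous. We add one standard assumption, that the density is H\"older smooth, and show that it can take the place of both a regular boundary and a large margin exponent. The reason is geometric. A margin forces the density to vanish between the classes. A smooth density is locally close to a polynomial, and a polynomial cuts space into a bounded number of pieces.

\subsection{Statistical framework}

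Let $d\ge2$, $k:=d-1$ and $\X:=[0,1]^d$, and write $x=(z,u)\in[0,1]^k\times[0,1]$. A \emph{problem} is a pair $(h,\mu)$, where $h=\mathbf 1_\Omega$ for a Borel set $\Omega\subset\X$ and $\mu$ is a probability measure with Lebesgue density $f$. The sample is $\bm S_n=((x_i,h(x_i)))_{i=1}^n$ with independent $x_i\sim\mu$, and $\bm\mu$ denotes the law of one labeled point. The minimax error of a class $\mathcal P$ of problems is
\[
\I_n(\mathcal P):=\inf_{A}\sup_{(h,\mu)\in\mathcal P}\mathbb E\,\mu\big(A(\bm S_n)\ne h\big),
\]
where $A$ ranges over algorithms that output binary classifiers. Up to a factor $4$, this is the squared $L^2(\mu)$ error used in \cite{GP}. We write $\I_n^*(\mathcal P)\le\I_n(\mathcal P)$ for the same quantity when $A$ also receives $\mu$. This models an unlimited supply of unlabeled data.

\subsection{Conditions}

The norm $\|\cdot\|_{C^\beta}$ bounds all derivatives of order less than $\beta$, together with the H\"older seminorm of exponent $\beta+1-\lceil\beta\rceil$ of those of order $\lceil\beta\rceil-1$. Fix $\beta,\gamma>0$, $\alpha\ge1$ and a constant $K$. For $\gamma>1$, let
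\[
s:=2\lceil(\gamma-1)/2\rceil\ge2
\]
be the least even integer that is at least $\gamma-1$.

\begin{enumerate}[label=C\arabic*)]
\item\label{C1} Geometric margin: $\mu(B_t)\le Kt^\gamma$ for all $t>0$, where $B_t:=\{x\in\X:\operatorname{dist}(x,\partial\Omega)\le t\}$ and the boundary is taken relative to $\X$.
\item\label{C2} Smooth density: $\|f\|_{C^\beta}\le K$.
\item\label{C3} Horizon function: $\Omega=\{u\ge b(z)\}$, where $b:[0,1]^k\to[1/4,3/4]$ and $\|b\|_{C^\alpha}\le K$.
\item\label{C4} Two-sided margin: $f(z,u)\ge K^{-1}|u-b(z)|^s$ on $\X$.
\end{enumerate}

Throughout, $K$ exceeds a threshold depending on $d,\alpha,\beta,\gamma$, and $n$ is sufficiently large. The constants $C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $d,\alpha,\beta,\gamma,K$.

\begin{remark}
Condition \ref{C2} does not involve the labels, and it does not imply a large margin exponent. The problem $f=12(u-1/2)^2$, $b\equiv1/2$ has an analytic density, yet its margin exponent is exactly $3$ and the function $f\mathbf 1_\Omega$ is not twice differentiable.
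\end{remark}

\subsection{Problem classes}

\begin{itemize}
\item \textbf{Arbitrary regions.} $\mathcal R(\beta,\gamma)$ consists of the problems satisfying \ref{C1} and \ref{C2}.
\item \textbf{H\"older boundaries.} $\mathcal H(\alpha,\beta,\gamma)$ consists of those that also satisfy \ref{C3}.
\item \textbf{Two-sided margins.} For even $s\ge2$, $\mathcal N(\beta,s)$ consists of the problems in $\mathcal H(1,\beta,s+1)$ that satisfy \ref{C4}.
\end{itemize}

\subsection{Previous works and our contribution}

Rates under \ref{C1} are known for support vector machines \cite{SC} and for neural networks \cite{KOK,GP2}. For noiseless labels and $C^\alpha$ boundaries, Kim, Ohn and Kim \cite{KOK} obtain $n^{-\alpha\gamma/(\alpha\gamma+d-1)}$ up to logarithms. The paper \cite{GP} gives the same exponent as a lower bound for $\alpha=1$, and it also treats rougher, Barron and convex boundaries. The margin constant in its construction grows with $n$. We keep $K$ fixed, so we prove all our lower bounds directly.

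That the classes are separated by low density is a basic hypothesis of semi-supervised learning \cite{CZ}. Rigollet \cite{Rig} analyzes it for clusters at a fixed positive density level. Singh, Nowak and Zhu \cite{SNZ} obtain gains from unlabeled data for densities with jumps, and G\"opfert et al.\ \cite{Gop} construct examples where the minimax rate changes. Boundaries at which a density decays have been studied in support estimation \cite{Hall,HPT,HNS}, and the exponent $\beta/(\beta+d)$ occurs in estimating very small densities \cite{PR}. To our knowledge, the minimax rates under \ref{C1} and \ref{C2} were not known. We obtain the following.

\begin{itemize}[leftmargin=*]
\item For arbitrary regions and $\beta>1$, the rate jumps at $\gamma=1$ from $n^{-1/(d+1)}$ to $n^{-\beta/(\beta+d)}$.

\item For $C^\alpha$ boundaries, $\gamma>1$ and large $\beta$, the rate is
\[
n^{-\kappa/(\kappa+d-1)}\qquad\text{with}\qquad\kappa=\beta+1+2\lceil(\gamma-1)/2\rceil(\alpha-1),
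\]
in place of $\kappa=\alpha\gamma$. The dependence on $\gamma$ is a step function. For Lipschitz boundaries it disappears, and the rate is $n^{-(\beta+1)/(\beta+d)}$ whenever $\beta\ge\gamma-1$. This upper bound covers Barron and convex-Lipschitz boundaries. For large $\beta$ it is faster than all three rates in \cite{GP}.

\item For $1<\gamma\le3$ and large $\beta$, unlabeled data raise $\kappa$ from $\beta+2\alpha-1$ to $\beta+3\alpha-2$, and both values are optimal.

\item Under a two-sided margin condition, the misclassification probability can decay faster than $n^{-1}$, although the classes touch. The super-fast rates of \cite{AT} concern instead the excess risk under label noise.
\end{itemize}

\section{Main results}\label{sec:main}

We first describe the family behind our principal lower bounds. Moving the zero set of a smooth density changes the density well away from that set, and this reveals the movement. The construction keeps the change as small as possible by subtracting a Taylor polynomial from a fixed profile.

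\begin{const}\label{con}
Let $0<\eps\le\ell\le r$, where $1/r$ is a large integer, and put $\xi:=u-1/2$.
\begin{itemize}
\item \textbf{Boundaries.} Split $[0,1]^k$ into cubes $Q_j$ of side $r$. Let $\varphi_j$ be the rescaling to $Q_j$ of a fixed smooth function with values in $[0,1]$, supported inside the cube and equal to $1$ on the concentric cube $\frac12Q_j$. For signs $\theta_j\in\{\pm1\}$, set
\[
v_\theta:=\eps\sum_j\theta_j\varphi_j,\qquad b_\theta:=\tfrac12+v_\theta,\qquad E_j:=\tfrac12Q_j\times\{|\xi|\le\eps/2\}.
\]
\item \textbf{Profile.} Let $\Phi(\xi)=\sum_ia_i\xi^i\not\equiv0$, where $i$ runs over the even integers in $[s,2s]$ and $0\le a_i\le1$. Let $T_v\Phi$ be its Taylor polynomial of degree $s-1$ at $v$.
\item \textbf{Densities.} Fix a smooth even $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$. Fix a smooth probability density $g_0$ supported in $\{u\ge3/4\}$. With a normalizing constant $c_0$, set
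\[
f_\theta(z,u):=\Phi(\xi)-\chi(\xi/\ell)\,(T_{v_\theta(z)}\Phi)(\xi)+c_0\,g_0(z,u).
\]
\end{itemize}
\end{const}

\begin{theo}[Arbitrary regions]\label{th:R}
Let $\kappa:=\gamma$ if $\gamma\le1$, and $\kappa:=\max\{\beta,\gamma\}$ if $\gamma>1$. Then
\[
\I_n(\mathcal R(\beta,\gamma))\asymp\I_n^*(\mathcal R(\beta,\gamma))\asymp n^{-\frac{\kappa}{\kappa+d}}.
\]
\end{theo}

\begin{theo}[H\"older boundaries]\label{th:H}
Let $\gamma>1$ and $\mathcal H:=\mathcal H(\alpha,\beta,\gamma)$.
\begin{enumerate}[label=\roman*)]
\item If $\beta\le s$, then $\I_n(\mathcal H)\asymp n^{-\kappa/(\kappa+d-1)}$ with $\kappa=\alpha\max\{\gamma,\beta+1\}$.
\item If $\beta>s$, then $\I_n(\mathcal H)\lesssim n^{-\kappa/(\kappa+d-1)}$ with $\kappa=\beta+1+s(\alpha-1)$. The reverse inequality holds if $\alpha=1$ or $\beta\ge\alpha(s+1)+s-1$.
\item Let $\gamma\le3$ and $2<\beta<3\alpha+1$. Put
\[
\sigma:=\min\{\beta,4\},\qquad m:=\max\{\alpha,\beta-1\},\qquad\tau:=\max\Big\{\frac m{\beta-1},\frac{m-\alpha}2\Big\}.
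\]
Then $n^{-\rho}\lesssim\I_n(\mathcal H)\lesssim n^{-\rho}\log^2n$, where
\[
\rho=\min\Big\{\frac{\alpha(\sigma+1)}{\alpha(\sigma+1)+d-1},\ \frac{m+2\alpha}{m+\alpha+\tau+d-1}\Big\}.
\]
\end{enumerate}
In case i), and whenever $\alpha=1$, we have $\I_n^*(\mathcal H)\asymp\I_n(\mathcal H)$.
\end{theo}

For $1<\gamma\le3$ we have $s=2$, and the three cases give the exponent for every $\alpha\ge1$ and $\beta>0$. If also $\beta\ge2$, then \ref{C1} amounts, up to the value of the constant, to saying that $f$ vanishes on the boundary (Lemma~\ref{lem:zero}). The next result measures the value of unlabeled data under this hypothesis.

\begin{theo}[Unlabeled data]\label{th:U}
Let $1<\gamma\le3$, $\beta>2$ and $\sigma:=\min\{\beta,4\}$. Then
\[
\I_n^*(\mathcal H(\alpha,\beta,\gamma))\asymp n^{-\frac{\kappa^*}{\kappa^*+d-1}},\qquad\kappa^*:=\max\{\alpha(\sigma+1),\ \beta+3\alpha-2\}.
\]
The same rate is attained with $n^{d+3}$ unlabeled points in place of $\mu$.
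\end{theo}

\begin{remark}
Compare the last two theorems for $1<\gamma\le3$. Unlabeled data do not change the rate if $\alpha=1$ or $\beta\le2$. They save a power of $n$ in every dimension if $\alpha>1$ and $\beta>2\alpha+2$. In the remaining cases $m+2\alpha<\alpha(\sigma+1)$, so they save a power of $n$ once $d$ is large enough.
\end{remark}

\begin{theo}[Two-sided margins]\label{th:N}
Let $s\ge2$ be even and $\beta>s$. Then
\[
n^{-\rho}\lesssim\I_n(\mathcal N(\beta,s))\lesssim\Big(\frac{\log n}n\Big)^{\rho},\qquad\rho:=\frac{(s+1)(\beta-s+1)}{2\beta-s+d}.
\]
The upper bound is attained without using the labels.
\end{theo}

Here $\gamma=s+1$ and $\rho\to\gamma/2$ as $\beta\to\infty$. For $s=2$, we have $\rho>1$ exactly when $\beta>d+1$.

Most of our upper bounds follow one plan. On each small cell, we trap the boundary in a set defined by Taylor polynomials of $f$ or of its derivatives. The label is constant on each component of the complement. This gives a class of small VC dimension that approximates $h$ well in $\mu$-measure, and the learner never has to estimate $f$. Theorem~\ref{th:U} applies the same plan after moving each point down to the nearest zero of $f$. Theorems~\ref{th:H}\,iii) and \ref{th:N} also use the positions of the sample points to estimate a derivative of $f$.

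\begin{coro}\label{cor}
In Theorem~\ref{th:R} and in Theorem~\ref{th:H}\,i) and ii), there is for each $n$ a ReLU architecture with $O(\log n)$ layers such that every minimizer of the number of training errors attains the stated upper bound, up to a factor $\log^3n$.
\end{coro}

\begin{remark}
These results have the following limitations.
\begin{enumerate}
\item The exponent remains open when $\gamma>3$, $\alpha>1$ and $s<\beta<\alpha(s+1)+s-1$ all hold. Theorems~\ref{th:H}\,iii) and \ref{th:N} leave logarithmic gaps.
\item The labels are noiseless, the constants depend on the dimension, and the algorithms know the parameters. We make no claim about running time.
\end{enumerate}
\end{remark}

\begin{remark}
Controlling the components of a smooth function through local polynomial approximation is an idea of Yomdin \cite{Yom}; see also \cite{BPP}. The gain in Theorem~\ref{th:N} is of the kind found for endpoints and support curves in \cite{Hall,HNS}. Lemma~\ref{lem:match} is a minimum distance method in the spirit of \cite{Yat}. As in \cite{GP}, the lower bounds use Assouad's method.
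\end{remark}

\appendix

\section{Auxiliary results}

\subsection{Simple sets and learning}

A set has complexity at most $q$ if it is a Boolean combination of at most $q$ polynomial inequalities of degree at most $q$. We use two classical facts, with the ambient dimension fixed.
\begin{itemize}
\item The projections and the connected components of such a set have complexity bounded in terms of $q$, and so is the number of components \cite{BPR}.
\item The sets of complexity at most $q$ have VC dimension bounded in terms of $q$ \cite{GJ}.
\end{itemize}
Neither bound depends on the coefficients. We call a set \emph{simple} if its complexity is bounded by a constant depending only on $d,\alpha,\beta$. This constant is enlarged finitely many times below.

For $1/r\in\mathbb N$, partition $[0,1]^k$ into $r^{-k}$ cubes, called \emph{cells}. A subset of $[0,1]^k$ or of $\X$ is \emph{$r$-simple} if its part over each cell is simple. A function is $r$-simple if its graph is. The $r$-simple sets have VC dimension $O(r^{-k})$.

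\begin{lem}\label{lem:learn}
Let $\mathcal G$ be a class of classifiers of VC dimension at most $V$, and let $\delta>0$. Some algorithm has expected error $O(\delta+(V+\log n)/n)$ on every problem such that $\mu(g\ne h)\le\delta$ for some $g\in\mathcal G$.
\end{lem}

\begin{proof}
Let $j:=\lceil6(n+1)\delta+\log_2n\rceil$, and let $\mathcal G'$ consist of the classifiers that differ from a member of $\mathcal G$ in at most $j$ points. If $\mathcal G'$ shatters $M\ge V+j$ points, Sauer's lemma gives $2^M\le(eM/V)^V(eM/j)^j$. So $\mathcal G'$ has VC dimension $V'=O(V+j)$.

The one-inclusion predictor for $\mathcal G'$ makes $O(V')$ leave-one-out errors on every sample consistent with $\mathcal G'$ \cite{HLW}. By Chernoff's bound, a sample of size $n+1$ is consistent with $\mathcal G'$ except with probability $2^{-j}\le1/n$. Exchangeability gives the claim.
\end{proof}

We also use the relative deviation inequalities \cite[Theorem~5.1]{BBL} in the following form. Let $\bm\mu_n$ be the empirical measure and fix $p\ge1$. With probability at least $1-n^{-p}$, all sets $A$ in a class of VC dimension $V\ge1$ satisfy
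\begin{equation}\label{eq:VC}
\big|\sqrt{\bm\mu_n(A)}-\sqrt{\bm\mu(A)}\big|\le C_p\sqrt{V\log n/n}.
\end{equation}

\begin{lem}\label{lem:match}
Let $\gamma>1$, let $(h,\mu)\in\mathcal P$, and put $\eta^2:=C\log n/n$ with $C$ large. From the sample one can select $(\tilde h,\tilde\mu)\in\mathcal P$ such that, with probability at least $1-n^{-s}$, every simple set $S\subset\X$ satisfies:
\begin{enumerate}[label=\alph*)]
\item $|\mu(S)-\tilde\mu(S)|\le2\sqrt{\eta^2\mu(S)}+\eta^2$;
\item $\mu(S)\le\eta^2$ if $h$ and $\tilde h$ are constant and different on $S$.
\end{enumerate}
Both statements hold for $r$-simple sets with $\eta^2r^{-k}$ in place of $\eta^2$. If only a) is required, the labels are not needed.
\end{lem}

\begin{proof}
Apply \eqref{eq:VC} to the sets $A=S\times Y$ with $Y\subset\{0,1\}$, choosing $\eta$ so that the right side is at most $\eta/3$. Fix a sequence in $\mathcal P$ whose joint laws are dense in total variation. Select its first member with $|\sqrt{\bm\mu_n(A)}-\sqrt{\tilde{\bm\mu}(A)}|\le2\eta/3$ for all these $A$.

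On the event in \eqref{eq:VC} such a member exists, and $|\sqrt{\bm\mu(A)}-\sqrt{\tilde{\bm\mu}(A)}|\le\eta$. Taking $Y=\{0,1\}$ gives a), and taking a singleton gives b). For $r$-simple sets, sum over the cells and use the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Zeros of the density}

We write $\partial^j$ for the $j$-th derivative in $u$.

\begin{lem}\label{lem:zero}
Assume \ref{C1} and \ref{C2} with $\gamma>1$.
\begin{enumerate}[label=\alph*)]
\item The classifier $h$ is almost everywhere constant on each component of $\{x\in(0,1)^d:f(x)>0\}$.
\item Under \ref{C3}, we have $\partial^jf=0$ on the graph of $b$ for all integers $0\le j<\min\{s,\beta\}$. Hence $f\lesssim|u-b(z)|^{\min\{s,\beta\}}$. If $\beta>s$, then $\partial^sf\ge0$ on the graph.
\end{enumerate}
\end{lem}

\begin{proof}
a) Let $R$ be a ball on which $f$ is bounded away from zero. Then $B_t\cap R$ has volume $o(t)$. If $x,x+v\in R$ and $h(x)\ne h(x+v)$, then $x\in B_{|v|}$. So the difference quotients of $h$ tend to zero locally in $L^1(R)$, and the distributional gradient of $h$ vanishes on $R$.

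b) Let $j<\beta$ be the least order, if there is one, for which $\partial^jf$ is not identically zero on the graph. Near some point of the graph, $\partial^jf$ has constant sign and is bounded away from zero. There Taylor's formula gives $f(z,b(z)+t)=\partial^jf(z,u')\,t^j/j!$ for an intermediate point $u'$. As $f\ge0$ for both signs of $t$, the order $j$ is even. Moreover, $\mu(B_t)\ge ct^{j+1}$ for some $c>0$ and all small $t$. Thus $j\ge\gamma-1$, and so $j\ge s$. The other claims follow from Taylor's formula and $f\ge0$.
\end{proof}

Under \ref{C3}, let $b_r$ be a cellwise Taylor approximation of $b$, so that $|b-b_r|\le C_1r^\alpha$. Define the tube
\[
\mathcal T_r:=\{|u-b_r(z)|\le C_1r^\alpha\}.
\]
Since $\alpha\ge1$, its part over a cell has diameter $O(r)$. For each integer $j<\beta$ there is therefore a function $P_j$, polynomial of degree less than $\beta$ over each cell, such that
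\begin{equation}\label{eq:Pj}
|\partial^jf-P_j|\le C_2r^{\beta-j}\quad\text{on }\mathcal T_r.
\end{equation}

\begin{lem}\label{lem:trap}
Assume \ref{C3}, and let $Z$ be an $r$-simple set containing the graph of $b$. There are $r$-simple sets $\Omega^-\subset\Omega\subset\Omega^+$ such that, for each $x\in\Omega^+\setminus\Omega^-$, the vertical segment from $x$ to the graph lies in $Z$.
\end{lem}

\begin{proof}
For a cell $Q$, the continuous function $u-b(z)$ has constant sign on each component of $(Q\times[0,1])\setminus Z$. So $\Omega\setminus Z$ and $\Omega^c\setminus Z$ are cellwise unions of such components, and hence are $r$-simple. Put
\begin{align*}
\Omega^-&:=\{(z,u):(z,u')\in\Omega\setminus Z\text{ for some }u'\le u\},\\
\Omega^+&:=\X\setminus\{(z,u):(z,u')\in\Omega^c\setminus Z\text{ for some }u'\ge u\}.
\end{align*}
These sets arise by projections and Boolean operations, so they are $r$-simple. The inclusions and the statement about segments follow from their definitions.
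\end{proof}

\subsection{Tools for the lower bounds}

We use the squared Hellinger distance $\int(\sqrt{d\bm\mu}-\sqrt{d\bm\mu'})^2$.

\begin{lem}\label{lem:ass}
Let $(h_\theta,\mu_\theta)\in\mathcal P$ for $\theta\in\{\pm1\}^M$. Let $E_1,\dots,E_M$ be disjoint sets such that $h_\theta$ is constant on $E_j$, with a value that depends only on $\theta_j$ and changes with it. Suppose that changing one sign moves $\bm\mu_\theta$ by squared Hellinger distance at most $H^2\lesssim1/n$. Then
\[
\I_n(\mathcal P)\gtrsim w:=\int_{\bigcup_jE_j}\min_\theta f_\theta .
\]
If $\mu_\theta$ does not depend on $\theta$, the same holds for $\I_n^*(\mathcal P)$.
\end{lem}

\begin{proof}
Draw $\theta$ uniformly. For $x\in E_j$, the prediction at $x$ is a test of $\theta_j$. Conditionally on the other signs, Le Cam's inequality \cite[Lemma~2.3]{Tsy} shows that it errs with probability at least $\frac14(1-H^2/2)^{2n}\gtrsim1$. Integrate against $\min_\theta f_\theta$.
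\end{proof}

In all lower bounds, the constants with which we verify \ref{C1}--\ref{C4} do not depend on $K$. They determine the threshold for $K$.

\begin{lem}\label{lem:con}
In Construction~\ref{con}, put $F:=\Phi(\eps)$. Assume that $\beta>s$, $\eps\le r^\alpha$ and $F(\ell/\eps)^{s-1}\le2\ell^\beta$. Then the problems given by $(b_\theta,f_\theta)$ belong to $\mathcal H(\alpha,\beta,\gamma)$, and the quantities in Lemma~\ref{lem:ass} satisfy
\begin{equation}\label{eq:wH}
w\gtrsim\eps F,\qquad H^2\lesssim r^k\Big(\eps F+\int_\eps^{3\ell}\frac{F^2(\xi/\eps)^{2s-2}}{\Phi(\xi)}\,d\xi\Big).
\end{equation}
\end{lem}

\begin{proof}
Since $s$ is even and $\Phi^{(s)}\ge0$,
\begin{equation}\label{eq:rem}
\Phi(\xi)-T_v\Phi(\xi)=\frac1{(s-1)!}\int_v^\xi\Phi^{(s)}(t)(\xi-t)^{s-1}\,dt\ge0 .
\end{equation}
The function $f_\theta-c_0g_0$ is pointwise a convex combination of $\Phi$ and \eqref{eq:rem}, so it is nonnegative. Its integral is less than $1$ for small $r$. This integral does not depend on $\theta$, because $T_{-v}\Phi(-\xi)=T_v\Phi(\xi)$. So one constant $c_0\in[0,1]$ normalizes all $f_\theta$.

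The polynomial $T_v\Phi(\xi)$ is a fixed linear combination of the terms $a_iv^{i-j}\xi^j$ with $j<s$. Hence
\begin{equation}\label{eq:T}
|T_v\Phi(\xi)|\lesssim F\max\{1,|\xi|/\eps\}^{s-1}\qquad\text{for }|v|\le\eps .
\end{equation}
Since $\ell\le r$, the same expansion shows that the derivatives of order $p$ of $\chi(\xi/\ell)T_{v_\theta}\Phi(\xi)$ are $O(F(\ell/\eps)^{s-1}\ell^{-p})=O(\ell^{\beta-p})$. This gives \ref{C2}. Condition \ref{C3} follows from $\eps\le r^\alpha$. By \eqref{eq:rem}, $f_\theta$ vanishes to order $s$ on the graph of $b_\theta$, so $f_\theta\lesssim|u-b_\theta|^s$. As $b_\theta$ is Lipschitz, \ref{C1} holds with exponent $s+1$, and hence with exponent $\gamma$.

On $E_j$ we have $v_\theta=\pm\eps$, and \eqref{eq:rem} gives $f_\theta\gtrsim F$. This bounds $w$.

Changing $\theta_j$ affects only $Q_j\times\{|\xi|\le3\ell\}$. The part with $|\xi|\le\eps$ has mass $O(r^k\eps F)$. On the rest the labels agree, and $(\sqrt{f_\theta}-\sqrt\Phi)^2\le(T_{v_\theta}\Phi)^2/\Phi$. Now \eqref{eq:T} gives the bound on $H^2$.
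\end{proof}

\section{Proof of Theorem \ref{th:R}}

Split $\X$ into cubes of side $r\asymp n^{-1/(\kappa+d)}$, with $1/r$ even.

\paragraph{Upper bound.} Let $\mathcal G$ consist of the indicators of sets that are simple on each cube. Its VC dimension is $O(r^{-d})$. By Lemma~\ref{lem:learn}, it suffices to approximate $h$ in $\mathcal G$ with error $O(r^\kappa)$. The cubes on which $h$ is not constant lie in $B_{\sqrt d\,r}$, which gives the error $O(r^\gamma)$.

Now let $\gamma>1$. On an open cube $Q$, take a Taylor polynomial $P$ with $|f-P|\le\delta:=Cr^\beta$. On the open simple set $U:=Q\cap\{P>\delta\}$ we have $f>0$. By Lemma~\ref{lem:zero}\,a), $h$ is almost everywhere constant on each component of $U$. The union of the components with label $1$ is simple. Up to a null set, its indicator errs only on $Q\setminus U$, where $f\le2\delta$. The total error is $O(r^\beta)$.

\paragraph{Lower bound.} Give a sign $\theta_j$ to each closed cube in $\{u\le1/2\}$, and let $\Omega_\theta$ be the union of the cubes with $\theta_j=1$. Let $E_j$ be the concentric cube of half the side. We choose a density that does not depend on $\theta$. It suffices to check \ref{C1} for $t<1/8$, where $g_0$ does not contribute.
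\begin{itemize}
\item If $\gamma>1$, let $f:=r^\kappa\sum_j\psi_j+c_0g_0$, where $\psi_j$ is a fixed nonnegative smooth bump rescaled to $E_j$. Condition \ref{C2} holds since $\kappa\ge\beta$. Also $\mu(B_t)=0$ for $t<r/4$, and $\mu(B_t)\lesssim r^\kappa\lesssim t^\gamma$ otherwise.
\item If $\gamma\le1$, let $f:=r^\gamma+c_0g_0$. The boundary lies in the grid hyperplanes, so $\mu(B_t)\lesssim r^\gamma\min\{1,t/r\}\le t^\gamma$.
\end{itemize}
In both cases $w\asymp r^\kappa$ and $H^2\lesssim r^{\kappa+d}\asymp1/n$. Lemma~\ref{lem:ass} gives $\I_n^*\gtrsim r^\kappa$. \qed

\section{Proof of Theorem \ref{th:H}}

\subsection{Lower bounds}\label{sec:low}

We use the boundaries $b_\theta$ of Construction~\ref{con} with $\eps=r^\alpha$. In each of the three families below, we choose $r$ so that the bound on $H^2$ has order $1/n$, and apply Lemma~\ref{lem:ass}.

\paragraph{Bumps.} Let $\kappa_0:=\max\{\gamma,\beta+1\}$ and $f:=\eps^{\kappa_0-1}\sum_j\psi_j+c_0g_0$, with $\psi_j$ a fixed bump rescaled to the box $E_j$. All sides of $E_j$ are at least $\eps/2$, so \ref{C2} holds. The bumps have total mass of order $\eps^{\kappa_0}\le\eps^\gamma$, and their distance from every boundary is $\gtrsim\eps$. So \ref{C1} holds. We have $w\asymp r^{\alpha\kappa_0}$ and $H^2\lesssim r^{\alpha\kappa_0+k}$, which gives
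\begin{equation}\label{eq:bump}
\I_n^*(\mathcal H)\gtrsim n^{-\alpha\kappa_0/(\alpha\kappa_0+k)} .
\end{equation}
This proves the lower bounds in i), and in ii) for $\alpha=1$, for $\I_n^*$ as well as $\I_n$. It also gives the first exponent in iii) when $\beta\le4$.

\paragraph{A flat profile.} Let $\beta>s$, $\ell=r$ and $\Phi=A\xi^{2s}$, where $A:=\min\{1,r^{\beta-s+1-\alpha(s+1)}\}$. Then $F(\ell/\eps)^{s-1}=A\eps^{s+1}r^{s-1}\le r^\beta$, so Lemma~\ref{lem:con} applies. The integrand in \eqref{eq:wH} is $F(\eps/\xi)^2$. Therefore $w\gtrsim r^{\kappa_1}$ and $H^2\lesssim r^{\kappa_1+k}$, where
\[
\kappa_1:=\max\{\alpha(2s+1),\ \beta+1+s(\alpha-1)\}.
\]
If $\beta\ge\alpha(s+1)+s-1$, the second entry is the maximum, which completes the lower bound in ii). In iii) we have $\kappa_1=5\alpha$, which gives the first exponent when $\beta\ge4$.

\paragraph{A mixed profile.} In the setting of iii), we have $\alpha\le m\le3\alpha$ and $1\le m/(\beta-1)\le\alpha$. It follows that
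\begin{equation}\label{eq:tau}
\tau\le\alpha,\qquad(\beta-1)\tau\ge m,\qquad(\sigma-2)\tau\ge m-\alpha .
\end{equation}
The last inequality holds by definition if $\sigma=4$, and follows from the first two if $\sigma=\beta$.

Take $\ell=r^{m/(\beta-1)}$ and $\Phi=a\xi^2+\xi^4$, where $a:=r^{m-\alpha}\in[\eps^2,1]$. Then $a\eps^2\le F\le2a\eps^2$ and $F\ell/\eps\le2\ell^\beta$. Lemma~\ref{lem:con} gives $w\gtrsim r^{m+2\alpha}$ and
\[
H^2\lesssim r^k\Big(a\eps^3+a^2\eps^2\int_0^{3\ell}\frac{d\xi}{a+\xi^2}\Big)\lesssim r^ka\eps^2\min\{\ell,\sqrt a\}=r^{m+\alpha+\tau+k}.
\]
This yields the second exponent in iii).

\subsection{Upper bounds in cases i) and ii)}

By Lemma~\ref{lem:learn} with $r\asymp n^{-1/(\kappa+k)}$, it suffices to approximate $\Omega$ by an $r$-simple set with error $O(r^\kappa)$.

In case i), use $\{u\ge b_r(z)\}$. It errs only on $\mathcal T_r$. By \ref{C1} and Lemma~\ref{lem:zero}\,b), we have $\mu(\mathcal T_r)\lesssim\min\{r^{\alpha\gamma},r^{\alpha(\beta+1)}\}$.

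In case ii), put
\begin{equation}\label{eq:Z}
Z:=\{x\in\mathcal T_r:|P_{s-1}(x)|\le C_2r^{\beta-s+1}\}.
\end{equation}
This set contains the graph, by \eqref{eq:Pj} and Lemma~\ref{lem:zero}\,b). Take $\Omega^-$ from Lemma~\ref{lem:trap}, and let $x\in\Omega\setminus\Omega^-$. The segment from $x$ to the graph has length $O(r^\alpha)$, and $|\partial^{s-1}f|\lesssim r^{\beta-s+1}$ along it. The lower derivatives vanish on the graph, so $f(x)\lesssim r^{\beta-s+1}r^{\alpha(s-1)}$. The tube has volume $O(r^\alpha)$, and hence $\mu(\Omega\setminus\Omega^-)\lesssim r^{\beta+1+s(\alpha-1)}$.

\subsection{Upper bound in case iii)}

Select a problem in $\mathcal H$ by Lemma~\ref{lem:match}, with boundary $\tilde b$ and density $\tilde f$, and work on the event of that lemma. Define
\[
\frac1{r_1}:=\big\lceil\eta^{-2/(\alpha(\sigma+1)+k)}\big\rceil,\qquad\frac1{r_2}:=\big\lceil\eta^{-2/(m+\alpha+\tau+k)}\big\rceil,\qquad\eps_i:=r_i^\alpha,\qquad\omega:=\eps_1^{\sigma+1}+r_2^{m+2\alpha}.
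\]
By \eqref{eq:tau}, $m+\alpha+\tau\le\alpha(\sigma+1)$, so $r_2\le r_1$. Also $\omega\asymp(\log n/n)^\rho$ with $\rho<1$.

Let $p(z)$ be the lowest point above $z$ of the set \eqref{eq:Z}, taken with $s=2$ and $r=r_2$. The function $p$ is $r_2$-simple. Since $\partial f$ is Lipschitz and vanishes on the graph,
\begin{equation}\label{eq:p}
|p-b|\lesssim\eps_2,\qquad|\partial f(z,p(z))|\lesssim\min\{r_2^\alpha,r_2^{\beta-1}\}=r_2^m .
\end{equation}
Define $\tilde p$ from $(\tilde b,\tilde f)$ in the same way. The algorithm outputs the indicator of $\{u\ge\tilde p(z)\}$. Its error is $\int W(z)\,dz$, where
\[
W(z):=\Big|\int_{b(z)}^{\tilde p(z)}f(z,u)\,du\Big|.
\]
It suffices to prove that $\int W\lesssim\omega\log n$. We treat the points $z$ with $\tilde p\ge p$; the others are symmetric.

\paragraph{Step 1: large displacements.} The $r_1$-simple set
\[
S:=\{b_{r_1}(z)+C_1\eps_1<u<\tilde b_{r_1}(z)-C_1\eps_1\}
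\]
has $h=1$ and $\tilde h=0$. By Lemma~\ref{lem:match}\,b), $\mu(S)\le\eta^2r_1^{-k}\lesssim\omega$.

Suppose that $\tilde p(z)-p(z)>C_3\eps_1$, with $C_3$ large. Then the fiber $S_z$ has length at least $\eps_1$. It covers $[b(z),\tilde p(z)]$ except for two adjacent intervals of length $O(\eps_1)$. For intervals $J'\subset J$ of comparable length, Taylor's formula and the equivalence of norms on polynomials give
\[
\int_Jf(z,u)\,du\lesssim\int_{J'}f(z,u)\,du+|J|^{\beta+1}.
\]
Apply this with $J'$ an end piece of $S_z$ of length $\eps_1$. We get $W(z)\lesssim\int_{S_z}f\,du+\eps_1^{\beta+1}$. So these points $z$ contribute $O(\omega)$.

\paragraph{Step 2: the shape of the density near its zero.} Let $a(z):=\partial^2f(z,b(z))\ge0$. For $|t|\le1/24$ we claim that
\begin{equation}\label{eq:shape}
f(z,b+t)\lesssim at^2+|t|^\sigma,\qquad\partial^2f(z,b+t)\ge a/2-C|t|^{\sigma-2}.
\end{equation}
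Put $a':=\partial^3f(z,b)$ if $\beta>3$, and $a':=0$ otherwise. Then
\[
f(z,b+t)=\tfrac12at^2+\tfrac16a't^3+O(|t|^\sigma),\qquad\partial^2f(z,b+t)=a+a't+O(|t|^{\sigma-2}).
\]
Nonnegativity of $f$ at $b\pm6t$ gives $|a't|\le a/2+C|t|^{\sigma-2}$, which proves \eqref{eq:shape}. The same holds for $(\tilde b,\tilde f)$, with its own nonnegative coefficient in place of $a$.

Integrating the second inequality between $b$ and $p$, and using \eqref{eq:p}, gives $a|p-b|\lesssim r_2^m+\eps_2^{\sigma-1}$. Hence $a|p-b|^3\lesssim\omega$. Where $0\le\tilde p-p\le C_3\eps_1$, the first inequality now gives $W\lesssim a(\tilde p-p)^3+\omega$. It remains to show that
\begin{equation}\label{eq:goal}
\sum_{\eps}\eps^3\int_{D_\eps}a\,dz\lesssim\omega\log n,\qquad D_\eps:=\{\eps\le\tilde p-p<2\eps\},
\end{equation}
where $\eps$ runs over the powers of $2$ that are at most $C_3\eps_1$.

\paragraph{Step 3: a displacement changes the slope.} Fix such an $\eps$, and put $\bar\eps:=\max\{\eps,\eps_2\}$ and $\Delta:=f-\tilde f$. We find a scale $r\asymp\bar\eps^{1/\alpha}$, an $r$-simple set $D\supset D_\eps$ and an $r$-simple function $p^*$ such that, on $D$,
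\begin{equation}\label{eq:slope}
|p^*-b|\lesssim\bar\eps,\qquad\partial\Delta(z,p^*(z))\ge a\eps/8-C\omega/\bar\eps^2 .
\end{equation}
Choose $C_4\ge1$ so that $|p-b|$ and $|\tilde p-\tilde b|$ are at most $C_4\eps_2/16$.
\begin{itemize}
\item If $\eps\le C_4\eps_2$, take $r=r_2$, $D=D_\eps$ and $p^*=(p+\tilde p)/2$. Integrate the second inequality of \eqref{eq:shape} for $f$ over $[p,p^*]$, and for $\tilde f$ over $[p^*,\tilde p]$. With \eqref{eq:p}, this gives $\partial\Delta(z,p^*)\ge a\eps/4-C(r_2^m+\eps_2^{\sigma-1})$.
\item If $\eps>C_4\eps_2$, choose $r$ so that $|b-b_r|$ and $|\tilde b-\tilde b_r|$ are at most $\eps/16$. Take $D=\{3\eps/4\le\tilde b_r-b_r\le9\eps/4\}$ and $p^*=(b_r+\tilde b_r)/2$. On $D$ we have $b+\eps/4\le p^*\le\tilde b\le b+3\eps$. Integrate over $[b,p^*]$ and $[p^*,\tilde b]$, using $\partial f(z,b)=\partial\tilde f(z,\tilde b)=0$. This gives $\partial\Delta(z,p^*)\ge a\eps/8-C\eps^{\sigma-1}$.
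\end{itemize}
In both cases the error term is $O(\omega/\bar\eps^2)$, which proves \eqref{eq:slope}.

\paragraph{Step 4: the sample controls the slope.} Fix a step function $\psi$ on $[-1,1]$ with $\int\psi(v)v^j\,dv=\mathbf 1_{j=1}$ for all integers $0\le j<\beta$. For small $t\ge\bar\eps$, Taylor's formula gives
\[
\partial\Delta(z,p^*)=t^{-2}\int\psi\Big(\frac{u-p^*}t\Big)\Delta(z,u)\,du+O(t^{\beta-1}).
\]
After integration over $z\in D$, the integral becomes a fixed linear combination of terms $\mu(S)-\tilde\mu(S)$. Each such $S$ is an $r$-simple subset of $\{z\in D,\ |u-p^*|\le t\}$. Put $I:=\int_Da\,dz$ and $N:=\eta^2\bar\eps^{-k/\alpha}$. By \eqref{eq:shape}, $\mu(S)\lesssim It^3+t^{\sigma+1}$. Lemma~\ref{lem:match}\,a) and \eqref{eq:slope} yield
\[
\eps I\lesssim\omega/\bar\eps^2+t^{\beta-1}+\sqrt{NI/t}+\sqrt{Nt^{\sigma-3}}+N/t^2 .
\]
We absorb $\sqrt{NI/t}$ into the left side, at the cost of a term $O(N/(\eps t))$, and multiply by $\eps^2$. Since $\eps\le\bar\eps\le t$,
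\begin{equation}\label{eq:mono}
\eps^3I\lesssim\frac\eps{\bar\eps}\Big(\omega+\bar\eps^2t^{\beta-1}+\bar\eps^2\sqrt{Nt^{\sigma-3}}+\frac{N\bar\eps}t\Big).
\end{equation}

\paragraph{Step 5: choice of $t$.} The last three terms in the bracket are monomials in $(\bar\eps,t)$. We evaluate them at two points.
\begin{itemize}
\item At $(\eps_1,\eps_1)$ we have $N\asymp\eps_1^{\sigma+1}$, and all three are $O(\eps_1^{\sigma+1})$.
\item At $(\eps_2,r_2^\tau)$ we have $N\asymp r_2^{m+\alpha+\tau}$, and all three are $O(r_2^{m+2\alpha})$ by \eqref{eq:tau}.
\end{itemize}
Both points satisfy $\bar\eps\le t$, and $t\to0$ as $n\to\infty$. For $\bar\eps=\eps_1^\lambda\eps_2^{1-\lambda}$ with $\lambda\in[0,1]$, take $t=\eps_1^\lambda r_2^{\tau(1-\lambda)}$. Each monomial is then a geometric mean of its two values above. For $\eps_1<\bar\eps\le C_3\eps_1$, take $t=\bar\eps$.

In all cases the bracket in \eqref{eq:mono} is $O(\omega)$. Since $\sum_\eps\eps/\bar\eps\lesssim\log n$, this proves \eqref{eq:goal}. \qed

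\section{Proof of Theorem \ref{th:U}}

Let $r\asymp n^{-1/(\kappa^*+k)}$ and $\eps=r^\alpha$.

\paragraph{Upper bound.} Let $\hat f$ be a continuous function with $\|\hat f-f\|_\infty\le1/n$. If $\mu$ is known, take $\hat f=f$. Otherwise use a boundary-corrected kernel estimate from $M=n^{d+3}$ unlabeled points. Since $f$ is Lipschitz, its uniform error is $O((\log M/M)^{1/(d+2)})=o(1/n)$, except with probability $1/n$.

Define $\pi(z,u):=(z,u')$, where $u'$ is the largest number in $[0,u]$ with $\hat f(z,u')\le1/n$, or $u'=0$ if there is none. The sets $\pi^{-1}(S)$, with $S$ an $r$-simple set, have VC dimension $O(r^{-k})$. By Lemma~\ref{lem:learn}, it suffices to find one with error $O(r^{\kappa^*})$.

By \eqref{eq:Pj} and Lemma~\ref{lem:zero}\,b), the set
\[
Z:=\{x\in\mathcal T_r:P_2(x)\ge-C_2r^{\beta-2}\}
\]
contains the graph. Take $\Omega^+$ from Lemma~\ref{lem:trap}. Since $f$ vanishes on the graph, $\pi(\Omega)\subset\Omega$, and so $\Omega\subset\pi^{-1}(\Omega^+)$.

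Let $(z,u)\in\pi^{-1}(\Omega^+)\setminus\Omega$. Then $u\in J:=[u',b(z)]$, and $\{z\}\times J\subset Z$. In particular $|J|\lesssim\eps$, so $u'>0$, and $f\le2/n$ at both ends of $J$. We bound $f$ on $J$ in two ways.
\begin{itemize}
\item On $J$ we have $\partial^2f\ge-2C_2r^{\beta-2}$. Hence $f\lesssim1/n+r^{\beta-2}\eps^2$.
\item A polynomial $g$ of degree at most $3$ that is nonnegative on $[-1,2]$ and vanishes at $0$ and $1$ has two double zeros, so it is zero. By compactness, every nonnegative $g$ of degree at most $3$ on $[-1,2]$ satisfies $\max_{[0,1]}g\lesssim g(0)+g(1)$. On the tripled interval $3J$, the function $f(z,\cdot)$ is within $O(\eps^\sigma)$ of a nonnegative polynomial of degree at most $3$. Hence $f\lesssim1/n+\eps^\sigma$ on $J$.
\end{itemize}
The errors lie in $\mathcal T_r$, which has volume $O(\eps)$. Their mass is therefore at most a constant times $1/n+\min\{r^{\beta-2}\eps^3,\eps^{\sigma+1}\}\lesssim r^{\kappa^*}$.

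\paragraph{Lower bound.} For $\beta\le4$ we have $\kappa^*=\alpha(\beta+1)$, and \eqref{eq:bump} applies. For $\beta>4$, use the boundaries of Construction~\ref{con} with the density
\[
f:=A\Big[\big(1-\chi(\xi/r)\big)\xi^4+\chi(\xi/r)\big(\xi^2-v_\theta^2\big)^2\Big]+c_0g_0,\qquad A:=\min\{1,r^{\beta-2-2\alpha}\}.
\]
It is nonnegative, and it does not depend on $\theta$ because $v_\theta^2$ does not. The function $f-A\xi^4-c_0g_0$ has derivatives of order $p$ of size $O(A\eps^2r^{2-p})=O(r^{\beta-p})$, so \ref{C2} holds. The density vanishes to second order on every graph $b_\theta$, so \ref{C1} holds with exponent $3$. Finally, $w\asymp A\eps^5=r^{\kappa^*}$ and $H^2\lesssim r^{\kappa^*+k}$. Lemma~\ref{lem:ass} completes the proof. \qed

\section{Proof of Theorem \ref{th:N}}

\paragraph{Upper bound.} Use Lemma~\ref{lem:match}\,a) to select $(\tilde b,\tilde f)$ in $\mathcal N(\beta,s)$ without the labels, and output its classifier. Define $r$ by $r^{2\beta-s+d}=\eta^2$, and let $\Delta:=f-\tilde f$.

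Fix $z$ and a cube $R\subset\X$ of side $r$ containing $x_0:=(z,b(z))$. By Lemma~\ref{lem:zero}\,b), $\mu(R)\lesssim r^{s+d}$. So every box $S\subset R$ satisfies
\[
\Big|\int_S\Delta\Big|\lesssim\eta r^{(s+d)/2}+\eta^2\lesssim r^{\beta+d}.
\]
The same bound then holds for the Taylor polynomial of $\Delta$ at $x_0$. The largest absolute integral over a box in the unit cube is a norm on polynomials. Rescaling and the equivalence of norms give $|\partial^j\Delta(x_0)|\lesssim r^{\beta-j}$ for $j<\beta$. For $j<s$ this means that
\[
|\partial^j\tilde f(x_0)|\lesssim r^{\beta-j}.
\]

The case $j=0$ and \ref{C4} show that $|b-\tilde b|\to0$ uniformly. Condition \ref{C4} also gives $\partial^s\tilde f\ge s!/K$ on the graph of $\tilde b$. By uniform continuity, $\partial^s\tilde f\ge1/K$ between the two graphs for large $n$. Since $\partial^{s-1}\tilde f$ vanishes on the graph of $\tilde b$, the case $j=s-1$ gives $|b-\tilde b|\lesssim r^{\beta-s+1}$.

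The error is therefore $O(r^{(\beta-s+1)(s+1)})=O(\eta^{2\rho})$. The exceptional event adds at most $n^{-s}\le n^{-\rho}$.

\paragraph{Lower bound.} Apply Lemma~\ref{lem:con} with $\alpha=1$, $\ell=r$, $\eps=r^{\beta-s+1}$ and $\Phi=\xi^s$, so that $F(\ell/\eps)^{s-1}=r^\beta$. The function $f_\theta-c_0g_0$ equals $(\xi-v_\theta)^s$ for $|\xi|\le2r$. Elsewhere it is a convex combination of $(\xi-v_\theta)^s$ and $\xi^s$, which are comparable there. So \ref{C4} holds. By \eqref{eq:wH},
\[
w\gtrsim\eps^{s+1},\qquad H^2\lesssim r^k\eps^2r^{s-1}=r^{2\beta-s+d}.
\]
Take $r\asymp n^{-1/(2\beta-s+d)}$ and apply Lemma~\ref{lem:ass}. \qed

\section{Proof of Corollary \ref{cor}}

Let $\delta$ be the stated rate. The proofs above approximate $\Omega$ with error $O(\delta)$ by a disjoint union of $M\asymp n\delta$ simple sets. Normalize each nonzero polynomial $P$ in their description to have largest coefficient of modulus $1$. If its degree is at most $q$, then $\{|P|\le t\}\cap\X$ has volume $O(t^{1/q})$ \cite{CW}. For $t=n^{-2q}$, the union of these $O(M)$ sets has mass $O(1/n)$.

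A ReLU network with $O(\log n)$ weights and layers computes all monomials of degree at most $q$ to accuracy $t^2$ \cite{Yar}. Outside the exceptional set, $O(M)$ further weights in boundedly many layers recover the signs of all the polynomials and evaluate the Boolean combinations exactly. The architecture does not depend on the problem.

A ReLU architecture with $W$ weights and $L$ layers has VC dimension $O(WL\log W)$ \cite{BHLM}, which here is $O(M\log^2n)$. Apply \eqref{eq:VC} to the error sets of its networks. Every empirical minimizer then has error $O(\delta+M\log^3n/n)=O(\delta\log^3n)$, except with probability $1/n$. \qed

\end{document}
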